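\documentclass[11pt]{article}
\usepackage[a4paper,margin=25mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\X}{\mathcal X}
\newcommand{\V}{\mathcal V}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{\bfseries Stable Shadow Prices and Exact Recovery\\
under Critical Scenarios of Unbounded Impact}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
We study the discrete-time contingent-claim problem when the scenario tree is contaminated by critical scenarios of total probability $\eps$ and arbitrary impact. Such scenarios are known to destroy the epi-convergence of every approximating Rockafellian. We show that the dual solution of the quadratically regularized probability-perturbation Rockafellian survives them. The shadow prices of the original scenarios obey a H\"older estimate of order $\eps^{2/3}$, uniformly in the number, location and payoffs of the critical scenarios. The exponent and the numerical constant are sharp, and in a polyhedral model the worst-case rate improves to $\eps$ exactly under strict complementarity. The dual solution also determines a strategy whose regret in the original market has the minimax order in $\eps$. This strategy is eventually exactly optimal, in every market and for all impacts, if and only if the regularization parameter satisfies $\theta\to\infty$ and $\theta\eps^2\to0$. Finally, critical scenarios cannot mislead the investor without opening a duality gap that is asymptotically at least as large as the loss they cause.

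\section{Introduction}

A hedging strategy computed on a scenario tree can be dictated by one unlikely branch. If an asset is multiplied by $1/\eps$ on a branch of probability $\eps$, the effect on expected wealth does not fade as $\eps\to0$. The contamination model of Huber \cite{Huber}, used in stochastic programming by Dupa\v{c}ov\'a \cite{Dupacova}, is the natural setting for this difficulty. What is needed here are estimates that hold uniformly over the contaminating scenarios.

Rockafellian relaxation handles unreliable distributions by letting the optimizer revise the probabilities at a cost. Royset, Chen and Eckstrand \cite[Proposition~4.1]{RCE} proved that, for fixed scenario costs, a quadratic penalty yields epi-convergence when $\theta^\nu\to\infty$ and $\theta^\nu\|p^\nu-p\|^2\to0$. The theory has been extended to PDE-constrained problems with costs bounded below \cite{ACDR}, to risk-averse objectives \cite{ABCV}, and to general distributions with bounded, possibly discontinuous integrands \cite{TR}. Deride and Royset \cite{DR} derived the convergence of Lagrangians and dual functions, with rates, from the epi-convergence of the Rockafellians. These optimistic relaxations can remove an outlier with a very large cost. An outlier with a very large gain has the opposite effect, because the optimizer prefers to increase its weight.

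Breytmann, Deride and Hern\'andez \cite{BDH} brought this framework to the contingent-claim problem. They proved primal and dual stability for fixed asset prices and interpreted the multipliers as shadow prices. They also identified a limit of the approach. If critical scenarios have vanishing probabilities but nonvanishing expected payoffs, no approximating Rockafellian epi-converges to a Rockafellian of the original problem, and the optimal portfolios may stay away from the original ones \cite[Sections~3.4 and~6.1]{BDH}. The convergence theorems above do not apply in this regime.

We ask whether the shadow prices are lost as well. Our main contribution is to show that, for the regularized probability perturbation of \cite{BDH}, they are not. The dual functions tend to $-\infty$ and some multipliers diverge, but the multipliers of the original scenarios converge to their original values. Theorem~\ref{thm:holder} gives a sharp nonasymptotic bound in which the critical payoffs do not appear, and Theorem~\ref{thm:dichotomy} determines when its exponent $2/3$ can be improved. The dual value splits into the original dual value and the wait-and-see value of the critical scenarios, and the duality gap bounds the loss that these scenarios cause.

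We then use the dual solution to recover the portfolio. Among the minimizers of the Rockafellian tilted by the optimal multiplier, we select one with the smallest perturbation. This rule is not told which scenarios are critical. Theorem~\ref{thm:regret} bounds its regret, and Theorem~\ref{thm:tuning} gives a necessary and sufficient condition on the penalty for exact recovery. In particular, the penalty schedules of \cite{RCE} remain valid for unbounded impacts, provided that the multiplier is chosen by solving the dual problem.

The optimality condition from which we start has the form obtained by Bloedel, Denti and Pomatto \cite{BDP} for costly information acquisition. The multiplier plays a role similar to that of the ignorance equivalent of M\"uller-Itten, Armenter and Stangebye \cite{MAS}. We claim no novelty for that condition. The new elements are the estimates that are uniform in the added scenarios, the selection rule, and their sharpness.

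\subsection{Preliminaries}

Our terminology is that of \cite{DR,RW}. We write $\|\cdot\|$ for the Euclidean norm, $v_+$ for the componentwise positive part of $v$, and $v_I$ for the restriction of $v$ to an index set $I$. The function $\iota_C$ equals $0$ on $C$ and $\infty$ elsewhere. We use the conventions $0\cdot\infty=0$ and $(-\infty)_+=0$.

A function $f(u,X)$ is a \emph{Rockafellian} for $\varphi$ if $f(0,\cdot)=\varphi$. Its \emph{tilt} by a multiplier $y$ is $f(u,X)-\ip yu$. The infimum of the tilt over $(u,X)$ is the \emph{dual function} $\psi(y)$, and the \emph{dual problem} is to maximize $\psi$.

We use the following standard result \cite[Theorem~D.4.4.2]{HUL}. Let $\X$ be a compact metric space, and let $h:\X\times\R^m\to\R$ be upper semicontinuous (usc) in its first argument and convex and differentiable in its second. Then
\begin{equation}\label{eq:subdiff}
\partial\Big(\max_{X\in\X}h(X,\cdot)\Big)(a)
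=\operatorname{conv}\{\nabla_a h(X,a): X\text{ maximizes }h(\cdot,a)\}.
\end{equation}

\section{Market model and critical scenarios}\label{sec:model}

The market is that of \cite{BDH}. A finite scenario tree with dates $0,\dots,T+1$ carries positive, arbitrage-free prices $S_t$ of one riskless and several risky assets. It also carries an initial capital $G_0>0$ and claim payments $G_t<0$ for $1\le t\le T$. Let $\X$ be the set of adapted portfolios $X=(X_0,\dots,X_T)$ such that
\begin{equation}\label{eq:budget}
X\ge0,\qquad \ip{S_0}{X_0}=G_0,\qquad
\ip{S_t}{X_t-X_{t-1}}=G_t\quad(1\le t\le T).
\end{equation}
This set is a polytope, which we assume nonempty. The terminal wealth at a leaf $j$ with parent $j^-$ is
\[
w_j(X):=\ip{S_{T+1}(j)}{X_T(j^-)}.
\]
The original leaves form a set $I$ and have probabilities $p_j>0$. The investor minimizes $\varphi(X):=-\ip p{w_I(X)}$ over $\X$. The \emph{regret} of a strategy is
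\[
R(X):=\varphi(X)-\min_\X\varphi .
\]

The tree is now augmented by a finite set $J$ of \emph{critical} leaves. At each of them, the risky prices at the parent node are multiplied by arbitrary positive factors. The perturbed model has a positive probability vector $\hat p$ on $I\cup J$ and the objective $\hat\varphi(X):=-\ip{\hat p}{w(X)}$. We measure the perturbation by
\[
\eps:=\sum_{j\in J}\hat p_j,\qquad \rho:=\|\hat p_I-p\|.
\]
Under proportional contamination, $\hat p_I=(1-\eps)p$, we have $\rho\le\eps$. We also set
\[
M_j:=\max_{X\in\X}w_j(X),\qquad
d:=\max_{X,X'\in\X}\|w_I(X)-w_I(X')\|,
\]
and exclude the trivial case $d=0$. The diameter $d$ depends only on the original market.

Unless stated otherwise, our results use only the following properties.
\begin{enumerate}[label=(A)]
\item The set $\X\subset\R^n$ is nonempty and compact. For $j\in I$, the function $w_j:\X\to\R$ is continuous. For $j\in J$, the function $w_j:\X\to[-\infty,\infty)$ is usc and not identically $-\infty$.
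\end{enumerate}
Thus they also cover utilities of wealth, integer positions, and crashes in which some strategies default, modeled by $w_j(X)=-\infty$. We speak of the \emph{linear case} when $\X$ is a polytope and every $w_j$ is affine, as in the market above.

\begin{remark}
The budget constraints in \cite{BDH} are inequalities. Placing any unspent cash in the riskless asset produces a strategy that satisfies \eqref{eq:budget} and has at least the same wealth at every leaf. The optimal values and the dual functions below are therefore the same for both formulations. Our bounds hold for either, and \eqref{eq:budget} gives the smaller $d$.
\end{remark}

\section{The Rockafellian and its dual problem}

Fix $\theta>0$. For $u\in\R^{I\cup J}$ and $X\in\X$, the probability-perturbation Rockafellian of \cite[Section~3.1]{BDH} for the perturbed model is
\begin{equation}\label{eq:rock}
\hat f(u,X):=-\ip{\hat p+u}{w(X)}+\frac\theta2\|u\|^2
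+\iota_{[0,\infty)^{I\cup J}}(\hat p+u).
\end{equation}
We denote its dual function by $\hat\psi$. The original model is the case $J=\emptyset$, $\hat p=p$, and its dual function is denoted by $\psi$. Everything in this section applies to both models.

\subsection{Dual function}

Given a multiplier $y$, put
\begin{equation}\label{eq:az}
a:=-y-\theta\hat p,\qquad z(X):=(w(X)-a)_+ .
\end{equation}
For $q=\hat p+u\ge0$, expanding the square gives
\[
\hat f(u,X)-\ip yu
=\frac\theta2\|q\|^2-\ip q{w(X)-a}-\ip{\hat p}a-\frac\theta2\|\hat p\|^2 .
\]
The unique minimizer over $q\ge0$ is $z(X)/\theta$. Consequently,
\begin{equation}\label{eq:dual}
-\hat\psi(y)=\frac1{2\theta}\max_{X\in\X}\|z(X)\|^2+\ip{\hat p}a+\frac\theta2\|\hat p\|^2 .
\end{equation}
We call $X$ \emph{active at $y$} if it attains this maximum. The minimizers of the tilted Rockafellian are exactly the pairs $(u(X),X)$ with $X$ active, where
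\begin{equation}\label{eq:u}
u(X):=z(X)/\theta-\hat p .
\end{equation}

\begin{lemma}[Active strategies]\label{lem:active}
The active set is nonempty and compact, and $z$ is continuous on it. In the linear case, if an active $X$ is a convex combination with positive weights of vertices $X^i$, then every $X^i$ is active and $z(X^i)=z(X)$.
\end{lemma}

\begin{proof}
The function $\|z\|$ is usc, which gives the first assertion. Let $\lambda$ be its maximum. If active strategies $X^k$ converge to $X$, every cluster point $z'$ of $z(X^k)$ satisfies $0\le z'\le z(X)$ and $\|z'\|=\lambda\ge\|z(X)\|$. Hence $z'=z(X)$, which proves continuity.

In the linear case, let $X=\sum_i\beta_iX^i$. Then $0\le z(X)\le\sum_i\beta_iz(X^i)$, so
\[
\lambda=\|z(X)\|\le\Big\|\sum_i\beta_iz(X^i)\Big\|\le\sum_i\beta_i\|z(X^i)\|\le\lambda .
\]
Equality in the first step gives $z(X)=\sum_i\beta_iz(X^i)$. Equality in the others, with the strict convexity of the Euclidean ball, shows that the vectors $z(X^i)$ coincide.
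\end{proof}

\subsection{Dual solutions}

\begin{definition}
A \emph{balancing measure} at $y$ is a finitely supported probability measure $\alpha$ on the strategies active at $y$ such that
\begin{equation}\label{eq:balance}
\E_\alpha z=\theta\hat p,\qquad\text{or equivalently}\qquad \E_\alpha u=0 .
\end{equation}
\end{definition}

In the linear case, Lemma~\ref{lem:active} allows us to take balancing measures supported on vertices.

\begin{proposition}[Optimality condition]\label{prop:opt}
The dual function $\hat\psi$ has a unique maximizer $\hat y$. A multiplier equals $\hat y$ if and only if it admits a balancing measure. At $\hat y$,
\begin{equation}\label{eq:bounds}
\max_\X\|z\|\le\theta,\qquad M_j-\theta\le a_j\le M_j-\theta\hat p_j\quad(j\in I\cup J).
\end{equation}
\end{proposition}

\begin{proof}
The right side of \eqref{eq:dual} is a finite convex function of $a$. It is coercive, because $\hat p>0$ and $\max\|z\|^2$ is at least the average of the numbers $(M_j-a_j)_+^2$. It therefore has a minimizer. By \eqref{eq:subdiff}, its minimizers are characterized by the existence of a balancing measure.

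Let $a$ be a minimizer with balancing measure $\alpha$. Replace the maximum in \eqref{eq:dual} by the expectation under $\alpha$. The result is a differentiable convex minorant, which agrees with \eqref{eq:dual} at $a$ and has zero gradient there. Any minimizer $a'$ of \eqref{eq:dual} therefore minimizes this minorant, so
\[
\E_\alpha(w_j-a'_j)_+=\theta\hat p_j=\E_\alpha(w_j-a_j)_+\qquad\text{for all }j.
\]
The function $t\mapsto\E_\alpha(w_j-t)_+$ is strictly decreasing where it is positive. Thus $a'=a$.

Finally, $\max\|z\|=\E_\alpha\|z\|\le\E_\alpha\sum_jz_j=\theta$. The bounds on $a_j$ follow from $0<\theta\hat p_j\le(M_j-a_j)_+\le\max\|z\|$.
\end{proof}

We write $y^0\in\R^I$ for the maximizer of $\psi$.

\begin{remark}
In \cite{BDH}, the critical leaves are kept in the original model with probability zero. Formula \eqref{eq:dual} remains valid, and for such a leaf it is optimal to take $a_j\ge M_j$, which removes the coordinate. Hence $y^0$ is the $I$-block of every dual solution of that model.
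\end{remark}

\section{Stability of shadow prices}

Suppose that the tree is fixed and $M_j\to\infty$ for some critical leaf. By \eqref{eq:dual}, the dual functions tend to $-\infty$ locally uniformly, so hypo-convergence gives no information about their maximizers. We compare the maximizers directly.

\subsection{An estimate that is uniform in the impacts}

Let
\[
\pi:=\min_{j\in I}\min\{p_j,\hat p_j\},\qquad \gamma:=\min\{1,\theta\pi/d\}.
\]

\begin{theorem}[H\"older stability]\label{thm:holder}
For every $\theta>0$ and every family of critical scenarios satisfying \textup{(A)},
\begin{equation}\label{eq:holder}
\|\hat y_I-y^0\|\le\Big(\frac{d\,\theta^2\eps^2}{2\gamma^2}\Big)^{1/3}+\frac{2\theta\rho}{\gamma}.
\end{equation}
In particular, for fixed $\theta$, the shadow prices $\hat y_I$ converge to $y^0$ whenever $\eps\to0$ and $\rho\to0$.
\end{theorem}

\begin{proof}
Let $z$ be given by \eqref{eq:az} at $\hat y$. Let $\alpha$ and $\alpha^0$ be balancing measures for the perturbed and the original model. Put
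\[
a_I:=-\hat y_I-\theta\hat p_I,\qquad a^0:=-y^0-\theta p,\qquad \delta:=\|a_I-a^0\|.
\]
For $b\in\R^I$, let $h(X,b):=\frac12\|(w_I(X)-b)_+\|^2$ and $H(b):=\max_\X h(\cdot,b)$. Define the nonnegative slacks
\[
s(X):=H(a_I)-h(X,a_I),\qquad s^0(X):=H(a^0)-h(X,a^0).
\]
Note that $s^0=0$ on the support of $\alpha^0$.

\emph{Step 1: elimination of the critical payoffs.} If $X$ is active at $\hat y$, then
\[
h(X,a_I)+\tfrac12\|z_J(X)\|^2=\tfrac12\max_\X\|z\|^2\ge H(a_I).
\]
Hence $\sqrt{2s(X)}\le\|z_J(X)\|\le\sum_{j\in J}z_j(X)$, and \eqref{eq:balance} yields
\begin{equation}\label{eq:key}
\E_\alpha\sqrt{2s}\le\theta\eps .
\end{equation}
The critical payoffs play no further role.

\emph{Step 2: comparison of the slacks.} With $a^t:=a^0+t(a_I-a^0)$, we have
\[
\eta(X):=h(X,a^0)-h(X,a_I)=\int_0^1\ip{(w_I(X)-a^t)_+}{a_I-a^0}\,dt .
\]
The positive part is nonexpansive, so $|\eta(X)-\eta(X')|\le d\delta$ for all $X,X'$. The function $s-s^0$ differs from $\eta$ by a constant. It is nonpositive at a zero of $s$ and nonnegative at a zero of $s^0$. Therefore
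\begin{equation}\label{eq:osc}
|s-s^0|\le d\delta\quad\text{on }\X.
\end{equation}

\emph{Step 3: quadratic growth.} We apply Lemma~\ref{lem:curv} of the appendix in each coordinate $j\in I$, with $M=M_j$ and $c_0=\theta\pi$. Its hypotheses hold under both $\alpha$ and $\alpha^0$, by \eqref{eq:balance} and \eqref{eq:bounds}. Summing over $j$ gives
\[
\E_\alpha\eta\ge\theta\ip{\hat p_I}{a_I-a^0}+\frac\gamma2\delta^2,
\qquad
-\E_{\alpha^0}\eta\ge-\theta\ip p{a_I-a^0}+\frac\gamma2\delta^2 .
\]
We add these inequalities and replace $\eta$ by $s-s^0$, the constant canceling. This gives
\begin{equation}\label{eq:mono}
\gamma\delta^2\le\E_\alpha(s-s^0)-\E_{\alpha^0}s+\theta\rho\delta .
\end{equation}

\emph{Step 4: conclusion.} By \eqref{eq:osc}, we have $s-s^0\le\min\{s,d\delta\}\le\sqrt{d\delta s}$. Then \eqref{eq:key} and \eqref{eq:mono} imply
\[
\gamma\delta^2\le\theta\eps\sqrt{d\delta/2}+\theta\rho\delta .
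\]
Let $B:=\theta\rho/\gamma$. If $\delta>B$, then $(\delta-B)^{3/2}\le(\delta-B)\delta^{1/2}\le\theta\eps\sqrt{d/2}/\gamma$. In all cases,
\begin{equation}\label{eq:delta}
\delta\le\Big(\frac{d\,\theta^2\eps^2}{2\gamma^2}\Big)^{1/3}+\frac{\theta\rho}\gamma .
\end{equation}
Since $\|\hat y_I-y^0\|\le\delta+\theta\rho$ and $\gamma\le1$, the result follows.
\end{proof}

\begin{remark}
The theorem does not require strong duality in either model. In Section~\ref{sec:two} we give a fixed market with $\gamma=1$ and $\rho\le\eps$ in which the error is at least the first term of \eqref{eq:holder} for all small $\eps$. Neither the exponent $2/3$ nor the factor $1/2$ can therefore be improved.
\end{remark}

\subsection{The rate in a given model}

Fix $\theta$ and an original model in the linear case. Let $\V_0$ be the set of vertices that are active at $y^0$. We say that \emph{strict complementarity} holds if some balancing measure at $y^0$ gives positive mass to every element of $\V_0$. Let $\omega(\eps)$ be the supremum of $\|\hat y_I-y^0\|$ over all finite families of affine critical payoffs and all $\hat p$ with critical mass $\eps$ and $\rho\le\eps$.

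\begin{theorem}[Dichotomy of rates]\label{thm:dichotomy}
As $\eps\to0$, the following hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Under strict complementarity, $\omega(\eps)=O(\eps)$.
\item Otherwise, $\omega(\eps)/\eps^{2/3}$ stays between two positive constants.
\end{enumerate}
\end{theorem}

\begin{proof}
We keep the notation of the preceding proof and take $\alpha$ supported on vertices. Since $\|\hat y_I-y^0\|$ differs from $\delta$ by at most $\theta\eps$, it suffices to estimate $\delta$. Choose $\sigma>0$ such that $s^0\ge\sigma$ at all vertices outside $\V_0$. For small $\eps$, the constant $\gamma$ is bounded away from zero, and \eqref{eq:delta} gives $d\delta\le\sigma/2$ for all admissible perturbations.

(i) Choose $\alpha^0$ with mass at least $b>0$ at every element of $\V_0$. At vertices outside $\V_0$ we have $s\ge\sigma/2$ by \eqref{eq:osc}. By \eqref{eq:key}, their total $\alpha$-mass is at most $\theta\eps/\sqrt\sigma$. They therefore contribute at most $d\delta\theta\eps/\sqrt\sigma$ to $\E_\alpha(s-s^0)$.

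Let $t:=\max_{\V_0}s$. By \eqref{eq:key}, the vertices in $\V_0$ contribute at most $\theta\eps\sqrt{t/2}$, while $\E_{\alpha^0}s\ge bt$. Since $\theta\eps\sqrt{t/2}-bt\le\theta^2\eps^2/(8b)$, inequality \eqref{eq:mono} gives
\[
\gamma\delta^2\le\frac{\theta^2\eps^2}{8b}+\Big(\frac d{\sqrt\sigma}+1\Big)\theta\eps\delta .
\]
Thus $\delta=O(\eps)$.

(ii) The upper bound is Theorem~\ref{thm:holder}. Averages of balancing measures are balancing, so some $\bar X\in\V_0$ has zero mass under all of them. Write $z^0:=(w_I-a^0)_+$. Then $\theta p-z^0(\bar X)$ is not in the cone generated by $\{z^0(X)-\theta p:X\in\V_0\}$. Farkas' lemma gives a vector $\ell$ with
\[
\ip\ell{z^0(X)-\theta p}\ge0\quad(X\in\V_0),\qquad \ip\ell{z^0(\bar X)-\theta p}=1 .
\]
Take $\hat p_I=(1-\eps)p$ and one critical scenario $j$. Choose an affine $w_j$ whose value at $\bar X$ exceeds its value at every other vertex by at least $\theta$. By \eqref{eq:bounds}, $z_j$ vanishes at those other vertices. Any of them in the support of $\alpha$ has $s=0$ by Step~1, hence $s^0\le d\delta<\sigma$, and so belongs to $\V_0$. It follows that
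\[
\alpha(\bar X)\le\ip\ell{\E_\alpha z^0-\theta p}
=\ip\ell{\E_\alpha(z^0-z_I)+\theta(\hat p_I-p)}\le\|\ell\|(\delta+\theta\eps).
\]
For small $\eps$ this is less than one, so the support of $\alpha$ contains another vertex. At that vertex $\frac12\|z\|^2=H(a_I)$. Hence $z_j(\bar X)^2\le2s(\bar X)\le2d\delta$, where we used \eqref{eq:osc}. The balance condition in coordinate $j$ now gives
\[
\theta\eps=\alpha(\bar X)\,z_j(\bar X)\le\sqrt{2d}\,\|\ell\|\,(\delta+\theta\eps)^{3/2}.
\]
This proves the lower bound.
\end{proof}

\subsection{Dual value and duality gap}

\begin{theorem}[Decomposition of the dual value]\label{thm:value}
For every $j\in J$ we have $M_j-\theta\le-\hat y_j\le M_j$. Moreover, with $K^2:=\sum_{j\in I}\max_\X w_j^2$,
\[
\Big|\max\hat\psi-\Big(\max\psi-\sum_{j\in J}\hat p_jM_j\Big)\Big|
\le\theta\eps+K\rho+\frac\theta2\rho^2 .
\]
\end{theorem}

\begin{proof}
The first assertion follows from \eqref{eq:bounds}. For $j\in I$, condition \eqref{eq:balance} gives $-\hat y_j=\E_\alpha\max\{w_j,a_j\}\in[\min_\X w_j,M_j]$. Thus $\|\hat y_I\|\le K$, and likewise $\|y^0\|\le K$.

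Write $e:=\hat p_I-p$ and $W:=\sum_{j\in J}\hat p_jM_j$. Evaluating \eqref{eq:dual} at $a=(a^0,M_J)$ gives
\[
-\max\hat\psi\le-\max\psi+W-\ip e{y^0}+\frac\theta2\rho^2+\frac\theta2\eps^2 .
\]
For the reverse estimate, evaluate \eqref{eq:dual} at its minimizer, discard $z_J$ and $\|\hat p_J\|^2$, and use $a_j\ge M_j-\theta$ on $J$. This gives
\begin{align*}
-\max\hat\psi&\ge\frac{H(a_I)}\theta+\ip{\hat p_I}{a_I}+\frac\theta2\|\hat p_I\|^2+W-\theta\eps\\
&=\Big(\frac{H(a_I)}\theta+\ip p{a_I}+\frac\theta2\|p\|^2\Big)-\ip e{\hat y_I}-\frac\theta2\rho^2+W-\theta\eps .
\end{align*}
The expression in parentheses is at least $-\max\psi$.
\end{proof}

The gap $\Gamma(X):=\hat\varphi(X)-\max\hat\psi$ is nonnegative by weak duality and is determined by the perturbed model alone. It nevertheless controls the regret in the original model.

\begin{proposition}[The gap bounds the regret]\label{prop:gap}
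For every $X\in\X$,
\[
R(X)\le\Big(\sqrt{\Gamma(X)}+\eps\sqrt{\theta/2}\Big)^2+d\rho .
\]
\end{proposition}

\begin{proof}
We may assume $\Gamma(X)<\infty$. Let $X^*$ minimize $\varphi$, and put
\[
r:=\ip{\hat p_I}{w_I(X^*)-w_I(X)}\ge R(X)-d\rho .
\]
For $t\in(0,1)$, let $u^1:=(0,-\hat p_J)$ and $u^2:=(0,\frac t{1-t}\hat p_J)$. Since $tu^1+(1-t)u^2=0$, every $y$ satisfies
\[
\hat\psi(y)\le t\hat f(u^1,X^*)+(1-t)\hat f(u^2,X)
=\hat\varphi(X)-tr+\frac{\theta t}{2(1-t)}\|\hat p_J\|^2 .
\]
Hence $r\le\Gamma(X)/t+\theta\eps^2/(2(1-t))$. Taking the infimum over $t$ completes the proof.
\end{proof}

\subsection{Economic interpretation}

In the tilted problem, the investor pays $-\hat y_j$ for each additional unit of probability on scenario $j$. By Theorem~\ref{thm:value}, the price of a critical scenario is within $\theta$ of the best wealth attainable in it. Its impact is thus absorbed by its own price, and little of it reaches the other prices. Proposition~\ref{prop:gap} shows where the distortion remains visible. If a minimizer of $\hat\varphi$ has regret at least $r_0>0$ while $\theta\eps^2\to0$ and $\rho\to0$, then the perturbed duality gap is at least $r_0-o(1)$.

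The shadow prices of cash in \cite[Section~4.2]{BDH} behave differently. They solve a linear programming dual, and their pairing with the fixed cash flows equals the optimal value. They cannot converge to an original dual solution when that value fails to converge.

\section{Recovery of the optimal strategy}

The active strategies at $\hat y$ may include bad ones that bet on the critical scenarios. We show that a bad active strategy requires a large revision of the probabilities, and that some active strategy requires only a small one.

\begin{definition}
A \emph{least-perturbed strategy} is a strategy $\hat X$ that minimizes $\|u(X)\|$ over the strategies active at $\hat y$.
\end{definition}

Such a strategy exists by Lemma~\ref{lem:active}. Its definition uses only the perturbed model and $\theta$, and not the partition of the leaves into $I$ and $J$.

\begin{theorem}[Regret and exact recovery]\label{thm:regret}
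For every family of critical scenarios satisfying \textup{(A)}, every least-perturbed strategy satisfies
\begin{equation}\label{eq:regret}
R(\hat X)\le2\theta\eps^2+\frac{5d^2}{4\theta}+d\rho .
\end{equation}
In the linear case, $\hat X$ is optimal for the original problem whenever the right side is smaller than the regret of every nonoptimal vertex of $\X$.
\end{theorem}

\begin{proof}
Let $X^*$ minimize $\varphi$, and let $X$ be active. The convexity of $v\mapsto\|(v-a_I)_+\|^2$ and the activity of $X$ give
\[
\|z_I(X)\|^2+2\ip{z_I(X)}{w_I(X^*)-w_I(X)}\le\|z_I(X^*)\|^2\le\|z_I(X)\|^2+\|z_J(X)\|^2 .
\]
With $u=u(X)$ from \eqref{eq:u}, this implies
\[
\ip{\hat p_I+u_I}{w_I(X^*)-w_I(X)}\le\frac\theta2\|\hat p_J+u_J\|^2 .
\]
Since $\|\hat p_J\|\le\eps$ and $d\|u_I\|\le d^2/(4\theta)+\theta\|u_I\|^2$, we obtain
\begin{equation}\label{eq:apost}
R(X)\le d\rho+d\|u_I\|+\frac\theta2(\eps+\|u_J\|)^2
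\le d\rho+\frac{d^2}{4\theta}+\theta\eps^2+\theta\|u(X)\|^2 .
\end{equation}

Now let $\alpha$ be a balancing measure. For every $X$,
\[
\theta\|u_I(X)\|=\|z_I(X)-\E_\alpha z_I\|\le d,
\]
because the positive part is nonexpansive. If $J\ne\emptyset$, the nonnegative random vector $z_J/(\theta\eps)$ has as its $\alpha$-mean the probability vector $\hat p_J/\eps$. By Lemma~\ref{lem:select} of the appendix, some $X$ in the support of $\alpha$ satisfies $\|u_J(X)\|\le\eps$. In all cases, therefore,
\[
\|u(\hat X)\|^2\le\eps^2+d^2/\theta^2 .
\]
Substitution in \eqref{eq:apost} proves \eqref{eq:regret}.

In the linear case, write $\hat X$ as a convex combination of vertices with positive weights. By Lemma~\ref{lem:active}, these vertices are also least-perturbed, so each satisfies \eqref{eq:regret}. Under the stated condition each is optimal, and so is $\hat X$.
\end{proof}

\begin{remark}\label{rem:minimax}
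If $\rho\le\eps$, the choice $\theta=d/\eps$ gives $R(\hat X)\le\frac{17}4d\eps$. Section~\ref{sec:lower} shows that no rule can guarantee less than $d\eps/(2\sqrt3)$. When $d$ is known, the order $d\eps$ can also be reached by deleting the scenarios whose payoff varies by more than $d$. Theorem~\ref{thm:regret} shows that the dual of the unmodified Rockafellian \eqref{eq:rock} achieves it without any such filter.
\end{remark}

\begin{theorem}[Admissible regularization parameters]\label{thm:tuning}
Let $\theta^\nu>0$, and let $\eps^\nu\in(0,1)$ tend to zero. The following are equivalent.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\theta^\nu\to\infty$ and $\theta^\nu(\eps^\nu)^2\to0$.
\item For every market of Section~\ref{sec:model} and every sequence of perturbations with critical mass $\eps^\nu$ and $\rho^\nu\to0$, all least-perturbed strategies are optimal for the original problem when $\nu$ is large.
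\item For all such markets and perturbations, every sequence of least-perturbed strategies has regret tending to zero.
\end{enumerate}
\end{theorem}

\begin{proof}
Theorem~\ref{thm:regret} shows that (i) implies (ii), because neither $\X$ nor $d$ depends on the critical scenarios. Clearly (ii) implies (iii).

Suppose that (i) fails. If $\theta^\nu$ is bounded along a subsequence, Section~\ref{sec:three} provides a market in which the regret along that subsequence is a positive constant. Otherwise $\theta^\nu\to\infty$, and $\theta^\nu(\eps^\nu)^2\ge\tau>0$ along a subsequence. Take the market of Section~\ref{sec:two} with $0<\Delta\le\tau$ and sufficiently large factors $\kappa^\nu$. By \eqref{eq:threshold}, the regret along the subsequence is eventually $\Delta$. In both cases (iii) fails.
\end{proof}

\section{Examples}

In the first three examples $T=1$, $G_0=2$ and $G_1=-1$. The tree branches only in the last period, and all prices equal $1$ until then. The price of the riskless asset, which we call the bond, remains $1$. The investor thus allocates one unit of wealth over the last period, and we identify a strategy with this allocation.

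\subsection{Sharpness in a market with two assets}\label{sec:two}

There are two equally likely original scenarios. The stock has net returns $v=(v_1,v_2)$, where $v_1>0>v_2>-1$ and $\Delta:=-(v_1+v_2)/2>0$. In one critical scenario its price is multiplied by $\kappa$. If $x\in[0,1]$ is the amount held in the stock, then
\[
w(x)=\big(1+xv_1,\ 1+xv_2,\ 1+x(\kappa-1)\big),\qquad R(x)=x\Delta,\qquad d=\|v\|.
\]
Take $\hat p_I=(1-\eps)p$ and assume $\theta(1-\eps)\ge2d$, so that $\gamma=1$. The function
\[
\Phi(b):=b^2\big(2\theta(1-\eps)\Delta+(2b-1)d^2\big),\qquad b>0,
\]
is strictly increasing where it is positive. Let $\beta_0$ be the unique solution of $\Phi(\beta_0)=\theta^2\eps^2$, and put $\beta:=\min\{1,\beta_0\}$. We claim that
\begin{equation}\label{eq:exy}
-\hat y_I=(1,1)+\beta v\qquad\text{for every }\kappa\ge1+\theta\eps/\beta .
\end{equation}

To verify this, let $c:=\theta\hat p_I$ and $a:=\big((1,1)+\beta v-c,\ \kappa-\theta\eps/\beta\big)$. Then
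\[
z(0)=(c-\beta v,\ 0),\qquad z(1)=\big(c+(1-\beta)v,\ \theta\eps/\beta\big),
\]
and
\[
(1-\beta)z(0)+\beta z(1)=\theta\hat p,\qquad
\|z(1)\|^2-\|z(0)\|^2=\frac{\theta^2\eps^2-\Phi(\beta)}{\beta^2}.
\]
The last expression is zero if $\beta<1$ and nonnegative if $\beta=1$. Since $\|z\|$ is maximized at an endpoint, the weights $(1-\beta,\beta)$ on $\{0,1\}$ form a balancing measure. Proposition~\ref{prop:opt} proves \eqref{eq:exy}.

No interior $x$ is active, by Lemma~\ref{lem:active}. Moreover, $(1-\beta)u(0)+\beta u(1)=0$ and $u(0)\ne0$. The least-perturbed strategy is thus the bond if $\beta<1/2$ and the stock if $\beta>1/2$. Comparing $\Phi(1/2)$ with $\theta^2\eps^2$, we find that for $\kappa$ as in \eqref{eq:exy},
\begin{equation}\label{eq:threshold}
R(\hat X)=
\begin{cases}
0,&2\theta\eps^2<(1-\eps)\Delta,\\
\Delta,&2\theta\eps^2>(1-\eps)\Delta.
\end{cases}
\end{equation}
Taking $\theta=\Delta/(2\eps^2)$ and letting $\eps\to0$ shows that the coefficient $2$ in \eqref{eq:regret} is sharp.

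Now let $v=(0.3,-0.4)$ and $\theta=2.5$. Then $d=0.5$, $\Delta=0.05$ and $2\theta\Delta=d^2$. Since $\|\theta p+v\|=\|\theta p\|$, the point mass at the bond is a balancing measure for the original model at $y^0=-(1,1)$. For $\eps\le1/4$ we have $\beta=\beta_0$, and hence $\beta^2d^2(2\beta-\eps)=\theta^2\eps^2$. In particular $\theta\eps/\beta<1$, so for every $\kappa\ge2$,
\[
\|\hat y_I-y^0\|=\beta d\ge\big(d\,\theta^2\eps^2/2\big)^{1/3}.
\]
This proves the sharpness of Theorem~\ref{thm:holder}. Table~\ref{tab} lists some values.

\begin{table}[ht]
\centering
\caption{Error in the shadow prices. The entries are the same for all $\kappa\ge2$.}\label{tab}
\begin{tabular}{lccc}
\toprule
$\eps$&$10^{-2}$&$10^{-3}$&$10^{-4}$\\
\midrule
$\|\hat y_I-y^0\|$&$0.05471$&$0.01169$&$0.002508$\\
$(d\theta^2\eps^2/2)^{1/3}$&$0.05386$&$0.01160$&$0.002500$\\
\bottomrule
\end{tabular}
\end{table}

The choice of multiplier matters. Let $\kappa=1+1/\eps$. The perturbed problem then selects the stock. So does the relaxation with $y=0$, for every $\theta>0$: it maximizes $\|w(x)\|^2+2\theta\ip{\hat p}{w(x)}$, and both terms are largest at $x=1$. With $\theta=2.5$, the least-perturbed strategy is the bond for all $\eps\le0.09$, by \eqref{eq:threshold}.

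\subsection{Failure of recovery with a bounded penalty}\label{sec:three}

Given $\bar\theta>0$, choose $0<\mu<\min\{1/12,1/(16\bar\theta)\}$. There are three equally likely original scenarios and two stocks, with net returns
\[
\big(\tfrac12-2\mu,\ -\tfrac12-2\mu,\ \mu\big)\qquad\text{and}\qquad
\big(-\tfrac12-2\mu,\ \tfrac12-2\mu,\ \mu\big).
\]
The vector $(\frac16,\frac16,\frac23)$ is a martingale measure. The bond is optimal, and each stock has regret $\mu$. Add one critical scenario in which no price moves, let $\hat p_I=(1-\eps)p$, and take any $\theta\le\bar\theta$.

By symmetry and uniqueness of the dual solution, $a_1=a_2=1-t$ for some $t$. The first bound in \eqref{eq:bounds}, applied to the bond, gives $t\le\bar\theta$. The first stock pays at least as much as the bond in the third and the critical scenario. The first two scenarios contribute $2t_+^2$ to $\|z\|^2$ for the bond, and for the first stock they contribute
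\[
N:=\big(t+\tfrac12-2\mu\big)_+^2+\big(t-\tfrac12-2\mu\big)_+^2 .
\]
If $t\le0$, then $N>0$ because $a_1<M_1$. If $0<t\le\frac23$, then $N\ge(t+\frac13)^2\ge\frac94t^2$. If $t>\frac23$, then $N\ge2t^2-8\mu t+\frac12>2t^2$. Thus $N>2t_+^2$ in every case, and the bond is not active. By Lemma~\ref{lem:active}, every active strategy holds only stocks and has regret $\mu$.

\subsection{A lower bound for all decision rules}\label{sec:lower}

We use the standard two-point argument. Let $0<\sigma<1$ and $0<\eps<\frac12$. One stock has net returns $(\sigma,-\sigma,\sigma,-\sigma)$ with probabilities $\hat p=(\frac12-\eps,\frac12-\eps,\eps,\eps)$. This model is a proportional contamination of two different markets, according to whether $J=\{3\}$ or $J=\{4\}$. Both have $d=\sqrt3\,\sigma$. The regrets of an allocation $x$ in the two markets are $x\sigma\eps/(1-\eps)$ and $(1-x)\sigma\eps/(1-\eps)$. Any rule that sees only the perturbed model therefore has regret at least $d\eps/(2\sqrt3)$ in one of them.

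\subsection{The binomial example}

Consider the example of unstable solutions in \cite[Section~6.1]{BDH}. Its catastrophic successors have total probability $q^\nu\to0$ and multiply the stock price by $1+\kappa/q^\nu$. In the original market, the expected return of the stock is below the riskless rate at every node, and the unique optimal strategy holds only the riskless asset. The perturbed optimizers invest in the stock for every $\nu$, and no approximating Rockafellian epi-converges to one for the original problem.

Here $\eps^\nu=q^\nu$ and $\rho^\nu\le q^\nu$. For each fixed $\theta>0$, Theorem~\ref{thm:holder} shows that the shadow prices of the eight original leaves converge, with error $O((q^\nu)^{2/3})$. With $\theta^\nu=1/q^\nu$, Theorem~\ref{thm:tuning} shows that the least-perturbed strategy is exactly the riskless portfolio for all large $\nu$.

\section{Conclusions and further research}

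Critical scenarios of unbounded impact rule out epi-convergence, but the regularized probability-perturbation Rockafellian still determines the original solution in the limit. Its dual prices each critical scenario close to its wait-and-see value. The remaining shadow prices are stable with a sharp modulus that does not depend on the impacts. Under the penalty schedules of Theorem~\ref{thm:tuning}, the least-perturbed minimizer of the tilted problem is eventually an original optimal strategy.

Two questions remain. First, our results concern exact global solutions. The dual problem is concave, but evaluating \eqref{eq:dual} in the market model means maximizing a convex function over a polytope, and we make no claim of efficiency on large trees. Second, the Euclidean diameter $d$ can grow with the number of original leaves. Estimates that are uniform under refinement of the tree, and hence a continuous-time version, may require a different penalty.

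\appendix
\section{Two elementary inequalities}

\begin{lemma}\label{lem:curv}
Let $W$ be a random variable with finitely many values, all in $[M-d,M]$. Let $c_0>0$ and $\gamma:=\min\{1,c_0/d\}$. Suppose that $a\in\R$ satisfies $c:=\E(W-a)_+\ge c_0$. Then, for every $b\le M-c_0$,
\[
\tfrac12\E(W-b)_+^2\ge\tfrac12\E(W-a)_+^2-c(b-a)+\tfrac\gamma2(b-a)^2 .
\]
\end{lemma}

\begin{proof}
Put $L:=M-d$ and $m(t):=\E(W-t)_+$. The function $m$ is convex, with $m(a)=c$ and $m(M)=0$. The derivative of $\frac12\E(W-t)_+^2+ct$ is $c-m(t)$. It therefore suffices to prove
\[
m(t)-c\ge\gamma(a-t)\quad(t\le a),\qquad c-m(t)\ge\gamma(t-a)\quad(a\le t\le M-c_0).
\]
For $t\le a$ we have $m(t)-c\ge(a-t)\mathbb P(W>a)$. This probability equals $1$ if $a<L$ and is at least $c/d$ otherwise.

Now let $a\le t\le M-c_0$. If $a\ge L$, convexity gives $m(t)\le c(M-t)/(M-a)$, so $c-m(t)\ge c(t-a)/d$. If $t\le L$, then $c-m(t)=t-a$. Finally, if $a<L<t$, then $m(L)=c-(L-a)$ and $m(t)\le m(L)(M-t)/d$. Hence
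\[
c-m(t)\ge\frac{c(t-L)+(L-a)(M-t)}d\ge\frac{c_0}d(t-a).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:select}
Let $Q$ be a nonnegative random vector with finitely many values, whose mean $r$ is a positive probability vector. Then some value $q$ of $Q$ satisfies $\|q-r\|\le1$.
\end{lemma}

\begin{proof}
In dimension one, take a value $q\le1$. Otherwise $c:=1-\|r\|^2$ is positive. Put $t_j:=r_j+\sqrt{c+r_j^2}$, and let $e_j$ denote the coordinate vectors. Then $\|t_je_j-r\|=1$ and $\|r\|\le1$. By convexity, the closed unit ball centered at $r$ contains the simplex $\{q\ge0:\sum_jq_j/t_j\le1\}$. Since $c+r_j^2\le1$,
\[
\E\sum_j\frac{Q_j}{t_j}=\frac1c\sum_jr_j\Big(\sqrt{c+r_j^2}-r_j\Big)\le\frac{1-\|r\|^2}c=1 .
\]
Some value of $Q$ therefore lies in this simplex.
\end{proof}

\begin{thebibliography}{99}

\bibitem{ABCV} H.~Antil, A.~J. Bustos, S.~P. Carney, and B.~Venegas.
Risk-averse optimization under distributional uncertainty with Rockafellian relaxation. arXiv:2604.00226, 2026.

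\bibitem{ACDR} H.~Antil, S.~P. Carney, H.~D\'iaz, and J.~O. Royset.
Rockafellian relaxation for PDE-constrained optimization with distributional uncertainty. arXiv:2405.00176, 2024.

\bibitem{BDP} A.~W. Bloedel, T.~Denti, and L.~Pomatto.
Modeling information acquisition: divergences, duality, and discrete choice. arXiv:2510.03482, 2025; revised 2026.

\bibitem{BDH} W.~Breytmann, J.~Deride, and N.~Hern\'andez.
Stability and dual valuation of contingent claims under Rockafellian perturbations. arXiv:2607.05697, 2026.

\bibitem{DR} J.~Deride and J.~O. Royset.
Approximations of Rockafellians, Lagrangians, and dual functions. arXiv:2404.18097, 2024.

\bibitem{Dupacova} J.~Dupa\v{c}ov\'a.
Stability in stochastic programming with recourse. Contaminated distributions. \emph{Mathematical Programming Study}, 27:133--144, 1986.

\bibitem{HUL} J.-B. Hiriart-Urruty and C.~Lemar\'echal.
\emph{Fundamentals of Convex Analysis}. Springer, 2001.

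\bibitem{Huber} P.~J. Huber.
Robust estimation of a location parameter. \emph{Annals of Mathematical Statistics}, 35:73--101, 1964.

\bibitem{MAS} M.~M\"uller-Itten, R.~Armenter, and Z.~R. Stangebye.
Rational inattention via ignorance equivalence. Federal Reserve Bank of Philadelphia Working Paper 21-29, 2021; revised 2023.

\bibitem{RCE} J.~O. Royset, L.~L. Chen, and E.~Eckstrand.
Rockafellian relaxation and stochastic optimization under perturbations. arXiv:2204.04762, 2022; revised 2023.

\bibitem{RW} J.~O. Royset and R.~J-B Wets.
\emph{An Optimization Primer}. Springer, 2021.

\bibitem{TR} L.~Tian and J.~O. Royset.
Approximating Rockafellians mitigate distributional perturbations: discontinuous integrands and chance-constrained applications. arXiv:2507.15801, 2025.

\end{thebibliography}
\end{document}
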